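# Estimating the Conditional Distributional Treatment Effect Faster than Its Conditional Mean Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park, Shalit, Schölkopf and Muandet (2021) estimate the conditional distributional treatment effect (CoDiTE) associated with the maximum mean discrepancy by plugging in two conditional mean embeddings. Their main theorem asserts consistency, and later work supplies the rates of the embeddings. We show that the CoDiTE can be estimated faster. Our estimator is universally consistent and satisfies an oracle inequality in which the effective dimension of the kernel is replaced by its geometric mean with the complexity of the CoDiTE. For $\beta$-smooth embeddings and a $\gamma$-smooth CoDiTE in dimension $d$, the minimax squared error is of order $n^{-4/(4+d/\beta+d/\gamma)}$ when $d/\beta<4+d/\gamma$. Beyond this threshold, for $\beta\le1$, that rate persists if the propensity score is known and becomes $n^{-8/(4+3d/\beta+d/\gamma)}$ if it is not. The plug-in estimator is polynomially slower whenever $\gamma>\beta$.

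## 1 Introduction

A treatment can change the spread or shape of an outcome, and can do so differently for different individuals. Park et al. (2021) measure this by the maximum mean discrepancy (MMD) between the two conditional outcome distributions. They estimate the conditional mean embedding (CME) of each distribution and take the norm of the difference.

This procedure learns a Hilbert-space-valued function in order to report its length, which is often a much simpler object. For example, a complicated baseline response can move both embeddings while leaving their distance unchanged. We therefore ask two questions.

- **Q1.** Can the CoDiTE be estimated more accurately than the embeddings, without giving up universal consistency? (Section 3)
- **Q2.** What is the best possible accuracy? (Section 4)

### 1.1 Problem Set-Up

We observe $n$ independent copies of $(X,Z,Y)$, with covariates $X\in\mathcal X$, treatment $Z\in\{0,1\}$ and outcome $Y=Y_Z$. Write $e(x)=e_1(x)=P(Z=1\mid X=x)$ and $e_0=1-e$. We assume unconfoundedness, $Z\perp(Y_0,Y_1)\mid X$, and overlap, $0<e(X)<1$. We say that *$\eta$-overlap* holds if $\eta\le e(X)\le1-\eta$.

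Let $l$ be a non-constant kernel on the outcome space, with reproducing kernel Hilbert space (RKHS) $\mathcal H$ and feature map $\phi(y)=l(y,\cdot)$. All kernels are measurable, have separable RKHSs, and are bounded, without loss of generality by $1$. Put

$$\mu_z(x)=\mathbb E[\phi(Y_z)\mid X=x],\qquad \Delta=\mu_1-\mu_0,\qquad U(x)=\|\Delta(x)\|\in[0,2].$$

The function $U$ is the CoDiTE associated with the MMD. As in Park et al. (2021), the loss is the *precision of estimating heterogeneous distributional effects* (PEHDE),

$$\psi(\hat U)=\|\hat U-U\|_2^2=\int(\hat U-U)^2\,dP_X .$$

### 1.2 Related Work & Summary of Contributions

Theorem 4.2 of Park et al. (2021) asserts that the PEHDE of the plug-in estimator tends to zero in probability, for universal kernels and regularisation parameters that decay more slowly than $n^{-1/2}$. Li et al. (2022, 2024) obtained optimal rates for CMEs, and Anancharoenkij & Ponnoprat (2026) obtained rates for doubly robust estimators of counterfactual CMEs. Under $\eta$-overlap, the reverse triangle inequality turns these into PEHDE bounds, of order at best $n^{-2\beta/(2\beta+d)}$ for $\beta$-smooth embeddings. To our knowledge, these are the best existing guarantees for $U$. Jain & Luedtke (2026) and Moskvichev et al. (2026) study discrepancies and tests aggregated over the covariates.

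For the conditional average treatment effect, Kennedy et al. (2024), Liu & Neykov (2026) and Kim (2026) obtain faster rates when the contrast is smoother than the two regression functions. The analogous assumption here is extra smoothness of $\Delta$. That is a smaller model than ours, and a rough additive baseline already violates it (Section 2.2).

We borrow several ideas:

- The weight $(b-a)/(b+a)$ and the penalised min–max criterion come from Hellinger-type selection and $\rho$-estimation (Baraud, 2011; Baraud & Birgé, 2018).
- Quadratic functionals and $L^2$ norms are classically easier to estimate than functions (Bickel & Ritov, 1988; Lepski et al., 1999).
- Cells with four observations, and priors matching three moments, appear in conditional independence testing (Canonne et al., 2018; see also Neykov et al., 2021).
- The two-scale layout of our lower bound follows Kennedy et al. (2024) and Liu & Neykov (2026).

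**Summary of Contributions.** Theorem 3.1 upgrades consistency to a finite-sample oracle inequality, for arbitrary bounded kernels and covariate distributions. Theorem 4.1 gives minimax rates with no logarithmic gap. It covers all $\beta\le\gamma$ when $d\le4$, and all dimensions when $\beta\le1$. Theorem 4.2 shows that no choice of kernels and regularisation sequences lets the plug-in estimator reach these rates when $\gamma>\beta$.

## 2 Preliminaries

### 2.1 Kernel Ridge Regression

Let $k_0,k_1$ be kernels on $\mathcal X$, and let $\mathcal G_z$ be the RKHS of $\mathcal H$-valued functions with kernel $k_z\mathrm{Id}$. This kernel is *universal* if $\mathcal G_z$ is dense in $L^2(Q;\mathcal H)$ for every probability measure $Q$. With $\Sigma_z=\mathbb E[k_z(X,\cdot)\otimes k_z(X,\cdot)]$, define the approximation error and the effective dimension by

$$A(\lambda)=\sum_{z=0,1}\min_{F\in\mathcal G_z}\big\{\|F-\mu_z\|_2^2+\lambda\|F\|_{\mathcal G_z}^2\big\},\qquad \mathcal N(\lambda)=\sum_{z=0,1}\operatorname{Tr}\big(\Sigma_z(\Sigma_z+\lambda)^{-1}\big).$$

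For universal kernels, $A(\lambda)\to0$ as $\lambda\to0$.

### 2.2 Smoothness Classes

For a Hilbert space $\mathcal E$, let $C^\beta_L(\mathcal E)$ be the following Hölder ball. It consists of restrictions to $[0,1]^d$ of maps $\mathbb R^d\to\mathcal E$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Definition 2.1.** Fix $0<\beta\le\gamma<\infty$, $L\ge2$ and $\eta\in(0,1/2)$. The class $\mathcal P(\beta,\gamma)$ consists of the laws with $\mathcal X=[0,1]^d$ and $\eta$-overlap such that, $P_X$-almost everywhere,

$$\mu_0,\mu_1\in C_L^\beta(\mathcal H)\qquad\text{and}\qquad U(x)=\|G(x)\|\ \text{ for some }G\in C_L^\gamma(\ell^2).$$

The covariate distribution is arbitrary, and $e$ need not be continuous. The last condition holds if $U$ is $\gamma$-smooth, and it also allows the kinks that a norm has at its zeros. For $\gamma=\beta$ it is automatic, up to the value of $L$.

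As an example, let $l$ be translation invariant and $Y_z=f(X)+\varepsilon_z$. Translations act unitarily on $\mathcal H$, so

$$U(x)=\big\|\mathbb E[\phi(\varepsilon_1)-\phi(\varepsilon_0)\mid X=x]\big\|.$$

The baseline $f$ has disappeared from $U$, although $\Delta$ generally inherits its roughness. For such $l$, the CoDiTE is constant in the simulation settings "SN" and "LN" of Park et al. (2021).

## 3 CoDiTE via Pairwise Comparisons

### 3.1 Estimation

We answer Q1 by selecting among candidates for $U$. A *dictionary* is a finite set $\mathcal A$ of measurable functions $\mathcal X\to[0,2]$, with weights $D_a\ge0$ such that $\sum_a\exp(-D_a)\le1$. Put $t_a=D_a+2\log n$. The candidates may form a net of a function class, or be estimators fitted on independent data.

**Algorithm 1.** *Input:* data, kernels, $\lambda>0$ and a dictionary.

1. Form disjoint folds $I_1,I_2,I_3$ of size $m=\lfloor n/3\rfloor$.
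2. For $J=1,2$, compute the difference of ridge estimates $\hat\Delta_J(x)=\sum_{j\in I_J}s_j(x)\phi(Y_j)$, where
$$(s_j(x))_{j\in I_J:Z_j=z}=(2z-1)(\mathbf K_{J,z}+m\lambda\mathbf I)^{-1}\mathbf k_{J,z}(x).$$
Here $\mathbf K_{J,z}$ and $\mathbf k_{J,z}(x)$ are the Gram matrix and kernel vector of $k_z$ on those units.
3. Let $S_J=(s_j(X_i))_{i\in I_3,j\in I_J}$, $\kappa=\max\{1,\|S_1\|_{\rm op},\|S_2\|_{\rm op}\}$ and $\varphi=\|S_1\|_{\rm F}$. Set
$$\operatorname{pen}(a)=\big(3\kappa\varphi\sqrt{t_a}+44\kappa^2t_a\big)/m .$$
4. With $R_i=\langle\hat\Delta_1(X_i),\hat\Delta_2(X_i)\rangle$ and $0/0=0$, set
$$T(a,b)=\frac1m\sum_{i\in I_3}\frac{b(X_i)-a(X_i)}{b(X_i)+a(X_i)}\big(2R_i-a(X_i)^2-b(X_i)^2\big).$$
5. Let $\hat a\in\mathcal A$ minimise $\Upsilon(a)=\max_{b\in\mathcal A}\{T(a,b)-\operatorname{pen}(b)\}+2\operatorname{pen}(a)$.
6. Let $\tilde U(x)=\min\{2,\|\hat\Delta_1(x)\|\}$ and $\tau=5\sqrt{\log n/(m\lambda)}$. Return as $\hat U(x)$ the point of $[\tilde U(x)-\tau,\tilde U(x)+\tau]$ closest to $\hat a(x)$.

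The cross product $R_i$ avoids the upward bias that noise creates in a squared norm. The weight in $T$ turns information about $U^2$ into a comparison of distances to $U$, even near the zeros of $U$. Step 6 protects against a poor dictionary. The algorithm uses neither $e$ nor $\eta$.

### 3.2 Oracle Inequality and Consistency

In this section $C$ is an absolute constant. All proofs are in Appendix B.

**Theorem 3.1 (Oracle inequality).** *Assume $\eta$-overlap, $n\ge2$ and $200\log n/n\le\lambda\le1$. With probability at least $1-Cn^{-2}$,*

$$\psi(\hat U)\le\frac C\eta\left[A(\lambda)+\min_{a\in\mathcal A}\left\{\|a-U\|_2^2+\frac{\sqrt{\mathcal N(\lambda)\,t_a}+t_a}{n}\right\}\right].$$

*The same bound holds for $\mathbb E\psi(\hat U)$.*

For comparison, the usual bias–variance argument for the truncated plug-in estimator gives

$$\mathbb E\psi(\tilde U)\le\frac C\eta\left[A(\lambda)+\frac{\mathcal N(\lambda)+\log n}{n}\right].\tag{1}$$

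Theorem 3.1 replaces $\mathcal N(\lambda)$ by $\sqrt{\mathcal N(\lambda)t_a}$. When $U$ is simple, this permits a smaller $\lambda$ and hence a smaller bias. If the dictionary contains a copy of $\tilde U$ fitted on an independent split, with weight $\log2$, the theorem also recovers (1).

The next statement uses only standard ridge arguments. We include it to show that the improvement does not cost universal consistency.

**Proposition 3.2.** *Suppose that $k_0\mathrm{Id}$ and $k_1\mathrm{Id}$ are universal, $\lambda_n\to0$ and $n\lambda_n/\log n\to\infty$. Under overlap alone, and for any sequence of dictionaries, $\psi(\hat U)\to0$ almost surely.*

The truncation in Step 6 matters here. Consistency within a treatment arm need not transfer to $L^2(P_X)$ when $e$ approaches $0$ or $1$. Appendix B.4 gives an example, which shows that Theorem 4.2 of Park et al. (2021) needs an addition such as truncation or $\eta$-overlap.

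## 4 Minimax Rates for the CoDiTE

We now turn to Q2. Let

$$\mathfrak R_n=\inf_{\hat U}\sup_{\mathcal P(\beta,\gamma)}\mathbb E\psi(\hat U),$$

and let $\mathfrak R_n^{e}$ be the same quantity when the estimator is given the propensity score, as in a randomised experiment. Constants may now depend on $d,\beta,\gamma,L,\eta$ and $l$.

**Theorem 4.1 (Minimax rates).**

*(a) If $d/\beta<4+d/\gamma$, then*

$$\mathfrak R_n\asymp\mathfrak R_n^e\asymp n^{-\frac{4}{4+d/\beta+d/\gamma}}.$$

*Algorithm 1 attains this rate with a Matérn kernel and a sequence $\lambda_n$ that satisfies the conditions of Proposition 3.2.*

*(b) If $d/\beta\ge4+d/\gamma$ and $\beta\le1$, then*

$$\mathfrak R_n\asymp n^{-\frac{8}{4+3d/\beta+d/\gamma}},\qquad \mathfrak R_n^e\asymp n^{-\frac{4}{4+d/\beta+d/\gamma}}.$$

*All the lower bounds hold for every $0<\beta\le\gamma$.*

The rate in (a) is the classical regression rate at the harmonic mean of $\beta$ and $\gamma$. Beyond the threshold, a typical cell at the relevant resolution holds less than one observation. Two units in a cell then suffice to measure $U^2$ when $e$ is known, but four are needed when it is not. The upper bounds in (b) use a second estimator, built from these pairs or quadruples (Appendix B.7).

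**Theorem 4.2 (Plug-in estimators are slower).** *Let $\hat U(x)=\|\sum_{i=1}^ns_i(x)\phi(Y_i)\|$, where the real weights may depend in any measurable way on $x$ and $(X_j,Z_j)_{j\le n}$. There is $c>0$, independent of the weights, such that for all large $n$,*

$$\sup_{\mathcal P(\beta,\gamma)}\mathbb E\psi(\hat U)\ge c\,n^{-2\beta/(2\beta+d)}.$$

*This holds even if the supremum is restricted to laws with $e\equiv1/2$ and constant $U$.*

This covers the estimator of Park et al. (2021), with any kernels and regularisation parameters chosen without the outcomes. Every rate in Theorem 4.1 is polynomially faster when $\gamma>\beta$. For $d=4$ and $\beta=1$, the plug-in risk is at least of order $n^{-1/3}$. The minimax risk is $n^{-4/9}$ at $\gamma=4$, and its exponent tends to $1/2$ as $\gamma\to\infty$.

## 5 Discussion & Conclusion

The accuracy with which the CoDiTE can be learned depends both on the embeddings and on the simplicity of their distance. Pairwise comparisons exploit the latter while retaining universal consistency.

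One regime remains open: $\beta>1$ together with $d/\beta\ge4+d/\gamma$, which requires $d\ge5$. There Algorithm 1 achieves $O(n^{-2\beta/d+\delta})$ for every $\delta>0$ (Appendix B.6). This beats the plug-in rate, but we have no matching lower bound. Also, our rate-optimal tuning uses $\beta$ and $\gamma$, and the nets are exponentially large. Adaptive and computationally efficient versions are left for future work.

## A Background Material

**(A1) Averages.** Let $\bar W$ be the average of $m$ independent copies of $W\in[0,M]$. By Bernstein's inequality, with probability at least $1-2\exp(-t)$,

$$\bar W\le2\mathbb EW+CMt/m\qquad\text{and}\qquad\mathbb EW\le2\bar W+CMt/m.$$

**(A2) Covariances.** Hsu et al. (2011, Theorem 4) prove the following. Let $W$ be a centred symmetric random matrix with $\lambda_{\max}(W)\le b$, $\|\mathbb EW^2\|_{\rm op}\le\sigma^2$ and $\operatorname{Tr}\mathbb EW^2\le\sigma^2k$. The average of $m$ independent copies satisfies

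$$P\Big(\lambda_{\max}(\bar W)>\sqrt{2\sigma^2t/m}+bt/(3m)\Big)\le\frac{kt}{\exp(t)-t-1}.$$

Now let $v$ be a random vector in the unit ball of a separable Hilbert space, let $V=\mathbb E[v\otimes v]$, and let $\hat V$ be its empirical version. Suppose that $50\log n/m\le\lambda\le1$ and $m\le n$. Put $u=(V+\lambda)^{-1/2}v$. Apply the inequality to increasing finite-dimensional compressions of $\pm(u\otimes u-\mathbb E[u\otimes u])$, with $b=\sigma^2=k=1/\lambda$ and $t=5\log n$. With probability at least $1-Cn^{-2}$,

$$\tfrac12(V+\lambda)\preceq\hat V+\lambda\preceq\tfrac32(V+\lambda).$$

**(A3) Noise.** Let $\xi=(\xi_j)$ be obtained by centring independent random vectors in the unit ball of $\mathcal H$. For fixed $g\in\mathcal H^m$ and a fixed real matrix $M$, each of the following holds with probability at least $1-\exp(-t)$:

$$\langle g,\xi\rangle\le\sqrt{2t}\,\|g\|,\qquad \|M\xi\|\le\|M\|_{\rm F}+\sqrt{8t}\,\|M\|_{\rm op}.$$

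The first is Hoeffding's inequality. For the second we use Boucheron et al. (2013, Theorem 6.7): if $f$ is a function of independent variables, $f_j$ is its infimum over the $j$th variable, and $\sum_j(f-f_j)^2\le v$, then $P(f>\mathbb Ef+u)\le\exp(-u^2/(2v))$. Take $f=\|M\xi\|$, so that $\mathbb Ef\le\|M\|_{\rm F}$. Writing $f=\langle M^\top w,\xi\rangle$ for a unit vector $w$ gives $f-f_j\le2\|(M^\top w)_j\|$. So $v=4\|M\|_{\rm op}^2$ is admissible.

## B Proofs

In B.1–B.4, the *design* means $(X_i,Z_i)_{i\le n}$. Put

$$\xi_j=\phi(Y_j)-\mu_{Z_j}(X_j),\qquad\bar\Delta_J(x)=\sum_{j\in I_J}s_j(x)\mu_{Z_j}(X_j),\qquad\bar A=A(\lambda)+\frac{\log n}n,$$

and $\|f\|_m^2=m^{-1}\sum_{i\in I_3}\|f(X_i)\|^2$. Given the design, the $\xi_j$ are as in (A3). The assumption on $\lambda$ implies $m\lambda\ge50\log n$.

### B.1 The Ridge Estimates

**Lemma B.1.** *On an event determined by the design, of probability at least $1-Cn^{-2}$, we have for $J=1,2$*

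$$\int\min(e_0,e_1)\,\|\bar\Delta_J-\Delta\|^2\,dP_X\le C\bar A.\tag2$$

*Under $\eta$-overlap, the event can be chosen so that also*

$$\|\bar\Delta_J-\Delta\|_m^2\le C\bar A/\eta,\qquad\kappa^2\le C/\eta,\qquad\varphi^2\le C(\mathcal N(\lambda)+1)/\eta.\tag3$$

*Proof.* It suffices to treat one fold $J$ and one arm $z$. Write $k_x=k_z(x,\cdot)$ and $V=\mathbb E[\mathbf 1_{Z=z}\,k_X\otimes k_X]$. Let $\hat V$ be the empirical version of $V$ on $I_J$, and $\hat\Sigma$ that of $\Sigma=\Sigma_z$ on $I_3$. We work on the event that (A2) holds for both.

Let $F$ attain the minimum for arm $z$ in $A(\lambda)$, and set

$$\mathcal L(f)=\frac1m\sum_{j\in I_J}\mathbf 1_{Z_j=z}\|f(X_j)-\mu_z(X_j)\|^2+\lambda\|f\|_{\mathcal G_z}^2 .$$

Since $\sup_x\|F(x)-\mu_z(x)\|^2\le2+2A(\lambda)/\lambda$, (A1) with $t=2\log n$ gives $\mathcal L(F)\le C\bar A$.

The noiseless ridge fit $\bar\mu$ minimises $\mathcal L$. Hence $g=F-\bar\mu$ satisfies

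$$\frac1m\sum_{j\in I_J}\mathbf 1_{Z_j=z}\|g(X_j)\|^2+\lambda\|g\|_{\mathcal G_z}^2=\mathcal L(F)-\mathcal L(\bar\mu)\le C\bar A.$$

Apply (A2) to each coordinate of $g$ in an orthonormal basis of $\mathcal H$. This gives $\int e_z\|g\|^2dP_X\le C\bar A$, and (2) follows. We also have $\sup_x\|\bar\mu(x)-\mu_z(x)\|^2\le C(1+\bar A/\lambda)$. Thus (A1) on the independent fold $I_3$ gives the first bound in (3).

Let $\Phi$ and $\Phi_3$ be the evaluation operators at the arm-$z$ points of $I_J$ and at the points of $I_3$. The arm-$z$ weights at $x$ are $\pm m^{-1}\Phi(\hat V+\lambda)^{-1}k_x$. Since $V\succeq\eta\Sigma$, the corresponding block $S$ of $S_J$ satisfies

$$SS^\top\preceq\frac1m\Phi_3(\hat V+\lambda)^{-1}\Phi_3^*\preceq\frac2{\eta m}\Phi_3(\Sigma+\lambda)^{-1}\Phi_3^* .$$

By (A2), the right side has norm at most $3/\eta$. Its trace is $2/\eta$ times the average over $I_3$ of $\langle k_{X_i},(\Sigma+\lambda)^{-1}k_{X_i}\rangle$. These variables lie in $[0,1/\lambda]$ and have mean at most $\mathcal N(\lambda)$, so (A1) completes the proof. ∎

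The formula for the weights and the inequality $u/(u+\lambda)^2\le1/(4\lambda)$ also give, for every design and every $x$,

$$\sum_{j\in I_J}s_j(x)^2\le\frac1{2m\lambda}.\tag4$$

### B.2 The Comparison Inequality

**Lemma B.2.** *Fix $a\in\mathcal A$ and put $\delta=\|a-U\|_m+\max_J\|\bar\Delta_J-\Delta\|_m$. Given the design, with probability at least $1-4n^{-2}$,*

$$T(a,b)\le-\tfrac12\|a-b\|_m^2+20\delta^2+\operatorname{pen}(b)\qquad\text{for all }b\in\mathcal A.$$

*Proof.* Fix $b$. Write $\rho=\|a-b\|_m$ and $t=t_b$, and let a subscript $i$ denote evaluation at $X_i$. The weights $w_i=(b_i-a_i)/(b_i+a_i)$ satisfy

$$|w_i|\le1,\qquad |w_i|a_i\le|b_i-a_i|,\qquad T(a,b)=-\rho^2+\frac2m\sum_iw_i(R_i-a_i^2).$$

Choose $g_i\in\mathcal H$ of norm $a_i$ in the direction of $\Delta(X_i)$, or in any direction if $\Delta(X_i)=0$. Then $\|g_i-\Delta(X_i)\|=|a_i-U_i|$, so $\|\bar\Delta_J-g\|_m\le\delta$. Also $\|wg\|_m\le\rho$. Expanding around $g$ yields

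$$\frac1m\sum_iw_i\big(\langle\bar\Delta_{1,i},\bar\Delta_{2,i}\rangle-a_i^2\big)\le2\rho\delta+\delta^2,\qquad\|w\bar\Delta_J\|_m\le\rho+\delta .$$

Let $\xi^J=(\xi_j)_{j\in I_J}$ and $M=S_1^\top\operatorname{diag}(w)S_2$. The rest of $\sum_iw_iR_i$ is

$$\langle S_2^\top(w\bar\Delta_1),\xi^2\rangle+\langle S_1^\top(w\bar\Delta_2),\xi^1\rangle+\langle\xi^1,M\xi^2\rangle .$$

We have $\|M\|_{\rm F}\le\kappa\varphi$ and $\|M\|_{\rm op}\le\kappa^2$. Apply (A3) to the first two terms, to $\|M\xi^2\|$, and to the third term conditionally on $\xi^2$. With $u=\kappa\sqrt{2t/m}$, we obtain with probability at least $1-4\exp(-t)$

$$T(a,b)\le-\rho^2+4\rho\delta+2\delta^2+4u(\rho+\delta)+\frac{2\sqrt{2t}\,\kappa\varphi+8\kappa^2t}m .$$

Now use $4\rho\delta\le\rho^2/4+16\delta^2$, $4u\rho\le\rho^2/4+16u^2$ and $4u\delta\le2u^2+2\delta^2$. A union bound finishes the proof, since $\sum_b\exp(-t_b)\le n^{-2}$. ∎

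### B.3 Proof of Theorem 3.1

Let $a$ attain the minimum in the theorem. On the event of Lemma B.2, $\Upsilon(a)\le20\delta^2+2\operatorname{pen}(a)$. Since $T$ is antisymmetric,

$$\Upsilon(\hat a)\ge-T(a,\hat a)-\operatorname{pen}(a)+2\operatorname{pen}(\hat a)\ge\tfrac12\|a-\hat a\|_m^2-20\delta^2-\operatorname{pen}(a)+\operatorname{pen}(\hat a).$$

As $\Upsilon(\hat a)\le\Upsilon(a)$, it follows that

$$\tfrac12\|a-\hat a\|_m^2+\operatorname{pen}(\hat a)\le40\delta^2+3\operatorname{pen}(a).$$

By (A1) and a union bound, with probability at least $1-4n^{-2}$,

$$\|a-U\|_m^2\le2\|a-U\|_2^2+\frac{C\log n}m,\qquad\|a-b\|_2^2\le2\|a-b\|_m^2+\frac{Ct_b}m\quad\text{for all }b.$$

Since $t_{\hat a}/m\le\operatorname{pen}(\hat a)$, these inequalities and (3) give the asserted bound for $\|\hat a-U\|_2^2$.

It remains to account for Step 6. Let $E=\{x:\|\hat\Delta_1(x)-\bar\Delta_1(x)\|>\tau\}$. By (4) and (A3) with $t=3\log n$, each $x$ belongs to $E$ with probability at most $n^{-3}$. By Fubini's theorem and Markov's inequality, $P_X(E)\le1/n$ with probability at least $1-n^{-2}$.

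Put $B(x)=\|\bar\Delta_1(x)-\Delta(x)\|$. Outside $E$ we have $|\tilde U-U|\le\tau+B$, so $U(x)$ is within $B(x)$ of the interval in Step 6. Projection onto an interval is 1-Lipschitz. Therefore, outside $E$,

$$|\hat U-U|\le\min\{|\hat a-U|,\,2\tau\}+B.\tag5$$

Everywhere, $\hat U$ lies between $\hat a$ and $\tilde U$, so $|\hat U-U|\le2$. Hence $\psi(\hat U)\le4/n+2\|\hat a-U\|_2^2+2\|B\|_2^2$, and (2) gives the result. The bound in expectation follows because $\psi\le4$. ∎

For (1), note that $\mathbb E\psi(\tilde U)=\mathbb E\|\tilde U-U\|_m^2$. Given the design, the mean of $\|\tilde U-U\|_m^2$ is at most $\min\{4,\|B\|_m^2+\varphi^2/m\}$. Now apply (3).

### B.4 Proof of Proposition 3.2

Neither (2) nor (5) uses $\eta$-overlap. So for large $n$, with probability at least $1-Cn^{-2}$ and for all $\eta>0$,

$$\psi(\hat U)\le\frac4n+4P_X\big(\min(e_0,e_1)<\eta\big)+8\tau^2+\frac{C\bar A}\eta .$$

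Both $\tau$ and $\bar A$ tend to zero. Apply the Borel–Cantelli lemma and then let $\eta\downarrow0$. ∎

*Failure without truncation.* Let $\mathcal X=\{1,2,\dots\}\times\{0,1\}$ with $P_X(j,i)=2^{-j-1}$. Let $Y_0=Y_1=y$ with $l(y,y)=1$, so that $U=0$. Take $k_0(x,x')=\mathbf 1_{x=x'}$, and let $k_1$ be block diagonal with $j$th block

$$\begin{pmatrix}4^{-j}&2^{-j-1}\\2^{-j-1}&1\end{pmatrix}.$$

Both RKHSs contain all finitely supported functions, so both kernels are universal. Let $n_1$ be the number of treated units, and use the ridge $n_1\lambda_{n_1}$ for any given sequence $\lambda_n\to0$.

Set $e(j,0)=1/2$. Choose increasing sample sizes $N_j$ so large that, with probability at least $3/4$, the number $M$ of treated units at $(j,0)$ satisfies $4^{-j}M\ge N_j\sup_{i\ge M}\lambda_i$. Then set $e(j,1)=1/(4N_j)$. With probability at least $1/2$, this inequality holds and no unit at $(j,1)$ is treated. In that case the ridge estimates satisfy

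$$\|\hat\mu_1(j,1)\|=\frac{2^{-j-1}M}{4^{-j}M+n_1\lambda_{n_1}}\ge2^{j-2},\qquad\|\hat\mu_0(j,1)\|\le1 .$$

For $j\ge2$, the untruncated plug-in estimator then has PEHDE at least $2^{-j-1}(2^{j-2}-1)^2$, which tends to infinity.

### B.5 Two Approximation Lemmas

Let $\mathcal U=\{\min(2,\|G(\cdot)\|):G\in C_L^\gamma(\ell^2)\}$. The ball $C^\gamma_L(\ell^2)$ is not compact, but $\mathcal U$ has the entropy of a scalar Hölder ball.

**Lemma B.3.** *For $0<\epsilon\le1$, there is a uniform $\epsilon$-net $\mathcal A\subset\mathcal U$ of $\mathcal U$ with $\log|\mathcal A|\le C\epsilon^{-d/\gamma}$.*

*Proof.* We run the argument of Kolmogorov & Tikhomirov (1959) modulo isometries of $\ell^2$. Partition $[0,1]^d$ into cubes of side $h\asymp\epsilon^{1/\gamma}$, ordered so that consecutive cubes are adjacent, with centres $x_j$. Let $\mathbf v(u)\in\mathbb R^q$ list the monomials of degree less than $\lceil\gamma\rceil$.

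The Taylor polynomial of $G$ at $x_j$ is $M_j\mathbf v((x-x_j)/h)$ for a linear map $M_j:\mathbb R^q\to\ell^2$. It is within $C\epsilon$ of $G$ on cube $j$ and its neighbours. There are uniformly bounded matrices $T_j$, independent of $G$, with $\mathbf v((x-x_j)/h)=T_j\mathbf v((x-x_{j+1})/h)$. Equivalence of norms on polynomials gives $\|M_{j+1}-M_jT_j\|_{\rm F}\le C\epsilon$.

Write $|M|=(M^*M)^{1/2}$. Then $\|M_j\mathbf v\|=\||M_j|\mathbf v\|$ and $|M_jT_j|=\big||M_j|T_j\big|$. Araki & Yamagami (1981) proved that

$$\big\||M|-|M'|\big\|_{\rm F}\le\sqrt2\,\|M-M'\|_{\rm F}.$$

Round the entries of the $q\times q$ matrix $|M_j|$ to $\epsilon\mathbb Z$, obtaining $B_j$. Two applications of this inequality give $\big\|B_{j+1}-|B_jT_j|\big\|_{\rm F}\le C\epsilon$.

There are at most $(C/\epsilon)^{q^2}$ possibilities for $B_1$, and a bounded number for $B_{j+1}$ given $B_j$. Two maps $G$ with the same sequence $(B_j)$ have norms that differ uniformly by at most $C\epsilon$. Choose one representative for each sequence that occurs, and rescale $\epsilon$. ∎

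**Lemma B.4.** *Let $k_0=k_1$ be a Matérn kernel with RKHS $H^s(\mathbb R^d)$, where $s>\max(\beta,d/2)$ and $s-d/2\notin\mathbb N$. For $\lambda=r^{2s}\le1$, uniformly over $\mathcal P(\beta,\gamma)$,*

$$A(\lambda)\le C_sr^{2\beta},\qquad\mathcal N(\lambda)\le C_sr^{-d}.$$

*Proof.* Extend $\mu_z$ to a compactly supported $\beta$-Hölder map $f$, using a fixed smooth cutoff. Let $\vartheta$ be a real Schwartz function whose Fourier transform has compact support and equals $1$ near the origin. Put $f_i=f*2^{id}\vartheta(2^i\cdot)$.

Taylor's formula and the vanishing moments of $\vartheta$ bound $f-f_i$ by $C2^{-i\beta}$, both uniformly and in $L^2(\mathbb R^d;\mathcal H)$. The Fourier support then gives $\|f_{i+1}-f_i\|_{H^s}\le C2^{i(s-\beta)}$. Summing, $\|f_i\|_{H^s}\le C2^{i(s-\beta)}$. Take $F=f_i$ with $2^{-i}\asymp r$ to bound $A(\lambda)$.

Next, cover $[0,1]^d$ by $O(r^{-d})$ cubes of side $r$. By the embedding $H^s\subset C^{s-d/2}$, evaluation at $x$ differs from evaluation of the Taylor polynomial at the centre of its cube by a functional of norm at most $Cr^{s-d/2}$. So every $k_z(x,\cdot)$ lies within this distance of one subspace of dimension $O(r^{-d})$. Split the trace defining $\mathcal N(\lambda)$ between this subspace and its orthogonal complement. This gives $\mathcal N(\lambda)\le Cr^{-d}+Cr^{2s-d}/\lambda$. ∎

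### B.6 Upper Bound in Theorem 4.1(a)

From now on, write

$$\epsilon_p=n^{-p/(4+d/\gamma+(p-1)d/\beta)},\qquad p\in\{2,4\}.$$

The two rates in Theorem 4.1 are $\epsilon_2^2$ and $\epsilon_4^2$.

Let $\epsilon\ge\epsilon_2$ tend to zero polynomially in $n$. Use the net of Lemma B.3 with $D_a=\log|\mathcal A|$, and the kernel of Lemma B.4 with $\lambda=\epsilon^{2s/\beta}$. Then $t_a\le C\epsilon^{-d/\gamma}\le C\epsilon^{-d/\beta}$. If $\lambda\ge200\log n/n$, Theorem 3.1 gives

$$\mathbb E\psi(\hat U)\le C\big(\epsilon^2+n^{-1}\epsilon^{-d/(2\beta)-d/(2\gamma)}\big)\le C\epsilon^2.\tag6$$

When $d/\beta<4+d/\gamma$, we can choose an admissible $s$ with

$$\max(\beta,d/2)<s<\beta+\frac d4\Big(1+\frac\beta\gamma\Big).$$

For $\epsilon=\epsilon_2$, this makes $\lambda=n^{-\theta}$ with $0<\theta<1$. This proves the upper bound in (a). ∎

When $d/\beta\ge4+d/\gamma$, take $s$ slightly above $d/2$ and $\lambda=200\log n/n$. Then $\epsilon=\lambda^{\beta/(2s)}\ge n^{-\beta/d}\ge\epsilon_2$, and (6) gives the bound stated in Section 5.

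### B.7 Upper Bounds in Theorem 4.1(b)

Take $p=4$ if $e$ is unknown and $p=2$ if it is known, and put $\epsilon=\epsilon_p$. The condition $d/\beta\ge4+d/\gamma$ gives

$$n\epsilon^{4+d/\gamma}\ge1.\tag7$$

Let $\mathcal A$ be the net of Lemma B.3, and let $D=\log|\mathcal A|+2\log n\le C\epsilon^{-d/\gamma}$. Fix $a_*\in\mathcal A$ with $|a_*-U|\le\epsilon$ almost everywhere.

**The estimator.** Consider the scales $t=\epsilon,2\epsilon,4\epsilon,\dots$ not exceeding $2$. At scale $t$, partition the cube into $K_t\le Ct^{-d/\beta}$ cells $Q$, with centres $x_Q$. Since $\beta\le\min(1,\gamma)$, we can arrange that every member of $C_L^\beta(\mathcal H)$ and of $\mathcal U$ oscillates by at most $t$ on each cell.

Within each cell, form as many disjoint *groups* as possible:

- For $p=4$, a group consists of two treated units $i,i'$ and two controls $j,j'$, chosen without looking at the outcomes. Its score is $R=\langle\phi(Y_i)-\phi(Y_j),\phi(Y_{i'})-\phi(Y_{j'})\rangle$.
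- For $p=2$, a group consists of two units $i,j$, chosen using the covariates only. Its score is $R=\langle\zeta_i,\zeta_j\rangle$, where $\zeta_i=(2Z_i-1)\phi(Y_i)/e_{Z_i}(X_i)$.

For $a,b\in\mathcal A$, let $\mathcal C(a,b,t)$ be the set of cells at scale $t$ with $b(x_Q)-a(x_Q)>18t$. We *compare* $a$ with $b$ at this scale if those cells contain at least $C_0D/t^4$ groups, where $C_0$ is a large constant. To do so, sum $2R-a(x_Q)^2-b(x_Q)^2$ over these groups. Eliminate $a$ if the sum is positive, and $b$ otherwise.

Perform all comparisons, including those with candidates already eliminated. Return any candidate $\hat a$ that is never eliminated, or an arbitrary candidate if there is none.

**Step 1: $a_*$ survives.** Condition on the covariates, and also on the treatments if $p=4$. At each scale, the scores are independent and bounded by $\eta^{-2}$. The mean of a score is the inner product of two vectors within $2t$ of $\Delta(X_i)$, where $i$ is any member of the group. Also $|U(X_i)-a_*(x_Q)|\le2t$. So both vectors are within $4t$ of a common vector of norm $a_*(x_Q)$, and

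$$|\mathbb ER-a_*(x_Q)^2|\le8t\,a_*(x_Q)+16t^2 .$$

Consider a cell of $\mathcal C(a,b,t)$, and omit the argument $x_Q$. If $a=a_*$, each summand has mean at most

$$-(b-a)(b+a)+16ta+32t^2\le-t^2.$$

If $b=a_*$, then $b>18t$, and each summand has mean at least

$$18tb-16tb-32t^2\ge t^2.$$

By Hoeffding's inequality, a given comparison eliminates $a_*$ with probability at most $\exp(-D)$ once $C_0$ is large. At most $C|\mathcal A|\log n$ comparisons involve $a_*$. So $a_*$ survives with probability at least $1-C/n$. In that case $\hat a$ was never compared with $a_*$, because both survived.

**Step 2: sets of large mass contain many groups.** Fix a set of cells at scale $t$ with total mass $q$. For the analysis only, take the first $n'\sim\operatorname{Poisson}(n/2)$ units of an infinite sample. When $n'\le n$, they yield no more groups than the actual sample.

Their treated and control counts in the cells are independent Poisson variables, with means at least $\nu_Q=\eta nP_X(Q)/2$. Distribute the units in $Q$ uniformly at random among $\lceil\nu_Q\rceil$ batches. Each batch contains a group with probability at least $c\min(\nu_Q,1)^p$, independently of the others. The number of groups thus dominates a sum of independent Bernoulli variables with mean at least

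$$c\sum_Q\min(\nu_Q,\nu_Q^p)\ge c'\min\big\{nq,\ (nq)^p/K_t^{p-1}\big\}.$$

For this inequality, note that either the cells with $\nu_Q\ge1$ or the remaining cells carry half the mass. In the second case, use convexity.

If the right side is at least $2C_0D/t^4$, Chernoff's bound shows that the Bernoulli sum falls below $C_0D/t^4$ with probability at most $\exp(-D)$. Take a union bound over the sets $\mathcal C(a_*,b,t)$ and $\mathcal C(b,a_*,t)$, and use $P(n'>n)\le\exp(-cn)$. With probability at least $1-C/n$, every such set that gives rise to no comparison has mass at most

$$q_t=C\left(\frac D{nt^4}+\frac{K_t^{1-1/p}D^{1/p}}{n\,t^{4/p}}\right).$$

**Step 3: summing over scales.** The set $\{|\hat a-a_*|>20t\}$ is covered by the cells of $\mathcal C(a_*,\hat a,t)$ and $\mathcal C(\hat a,a_*,t)$. On the events of Steps 1 and 2, its mass is at most $2q_t$. Hence

$$\|\hat a-a_*\|_2^2\le C\epsilon^2+C\sum_tt^2q_t\le C\epsilon^2+\frac Cn\sum_t\Big(Dt^{-2}+D^{1/p}\,t^{\,2-4/p-(1-1/p)d/\beta}\Big).$$

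Both exponents of $t$ are negative, so each sum is bounded by a constant times its term at $t=\epsilon$. The first contribution is $O(\epsilon^2)$ by (7). The second is $O(\epsilon^2)$ by the definition of $\epsilon_p$. The exceptional events contribute $O(1/n)$, so $\mathbb E\psi(\hat a)\le C\epsilon_p^2$. ∎

### B.8 Lower Bounds in Theorem 4.1

We show that $\mathfrak R_n\ge\mathfrak R_n^e\ge c\epsilon_2^2$ and $\mathfrak R_n\ge c\epsilon_4^2$.

Choose two outcomes with distinct features. For outcomes restricted to this pair, write $\phi(Y)=\phi_0+Wv$, with $W\in\{-1,1\}$ and $v\ne0$. For small $\epsilon$, a bounded parameter $(e,\theta_0,\theta_1)$ describes units with

$$P(Z=1)=e,\qquad\mathbb E[W\mid Z=z]=\epsilon\theta_z.$$

**Step 1: two priors.** For each $p\in\{2,4\}$, we construct finitely supported priors $\pi_0,\pi_1$, not depending on $\epsilon$, with the following properties.

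1. Under both priors, $e$ has the same law on $[\eta,1-\eta]$, and $(\theta_0,\theta_1)$ is symmetric about the origin given $e$.
2. Under $\pi_0$, $\theta_1=\theta_0$. Under $\pi_1$, $|\theta_1-\theta_0|=2$.
3. Let $q_i^N$ be the law of $N$ units sharing one parameter drawn from $\pi_i$. Then $q_0^N=q_1^N$ for $N<p$.

Let $\sigma,\sigma'$ be independent uniform signs. For $p=2$, take $e=1/2$, with $\theta_z=0$ under $\pi_0$ and $\theta_z=(2z-1)\sigma$ under $\pi_1$.

For $p=4$, let $e$ be uniform on four distinct points of $[\eta,1-\eta]$, independently of the signs. The polynomials $B_i=e^i(1-e)^{3-i}$, $0\le i\le3$, form a basis of the functions on these points. We can therefore choose a function $\alpha(e)$ with

$$\mathbb E[B_2(\alpha+1)]=0,\qquad\mathbb E[B_1(\alpha-1)]=0,$$

and then a function $g(e)$ with

$$\mathbb E[B_ig]=\mathbb E[B_i(\alpha+1)^2]\quad(i=2,3),\qquad\mathbb E[B_ig]=\mathbb E[B_i(\alpha-1)^2]\quad(i=0,1).$$

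The choice of $\alpha$ implies that also $\mathbb E[B_ig]=\mathbb E[B_i(\alpha^2-1)]$ for $i=1,2$. Choose $M$ with $g+M^2\ge0$, and define

$$\pi_0:\ \theta_z=\sigma\sqrt{g(e)+M^2},\qquad\qquad\pi_1:\ \theta_z=\sigma\big(\alpha(e)+2z-1\big)+\sigma'M .$$

Properties 1 and 2 are immediate. For property 3, consider values $(z_j,w_j)_{j\le3}$ with $i$ treated units. Odd powers of $\theta$ have conditional mean zero, so the probability of these values is

$$\frac18\,\mathbb E\Big[B_i\Big(1+\epsilon^2\sum_{j<j'}w_jw_{j'}\theta_{z_j}\theta_{z_{j'}}\Big)\Big].$$

Treated pairs occur only for $i=2,3$, control pairs only for $i=0,1$, and mixed pairs only for $i=1,2$. The identities above show that every term agrees under the two priors. Smaller $N$ follow by marginalisation.

**Step 2: distance within a cell.** Let $H^2$ denote squared Hellinger distance, and let $\Theta$ bound $|\theta_z|$. Condition on $e$ and on the $N$ treatments. Under either prior, the $\chi^2$ divergence of $(W_1,\dots,W_N)$ from independent uniform signs is

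$$\mathbb E\prod_{j=1}^N\big(1+\epsilon^2\theta_{z_j}\theta'_{z_j}\big)-1\le\cosh(N\epsilon^2\Theta^2)-1 .$$

Here $\theta'$ is a conditionally independent copy of $\theta$, and terms of odd order vanish by symmetry.

Use $H^2\le\min(2,\chi^2)$ and the triangle inequality. Then average over the common law of $e$ and the treatments, and discard $e$, which cannot increase $H^2$. Together with property 3, this gives

$$H^2(q_0^N,q_1^N)\le C\epsilon^4N^2\mathbf 1_{N\ge p}\le C\epsilon^4N(N-1)\cdots(N-p+1).\tag8$$

**Step 3: the hypotheses.** Choose negative powers of two $r$ and $h\ge4r$ with $r^\beta\asymp h^\gamma\asymp\epsilon$. We take the ratios $r^\beta/\epsilon$ and $h^\gamma/\epsilon$ larger than a suitable constant. Call the concentric cube of half the side length the *core* of a cube.

Partition $[0,1]^d$ into blocks of side $h$, and partition the core of each block into cells of side $r$. There are $K=(2r)^{-d}$ cells in total, and $Kh^d$ in each block. Let $P_X$ be uniform on the union of the cores of the cells. For a cube $Q$, let $\chi_Q$ be a rescaling of a fixed smooth bump with values in $[0,1]$, supported in the interior of $Q$ and equal to $1$ on its core.

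Assign a bit $\omega_B$ to each block $B$. For each cell $Q\subset B$, independently draw $(e_Q,\theta_{0,Q},\theta_{1,Q})$ from $\pi_{\omega_B}$. Give $Q$ the propensity $e_Q$. Generate two-valued potential outcomes, independent of $Z$ given $X$, with

$$\mu_z=\phi_0+\epsilon v\sum_Q\theta_{z,Q}\chi_Q .$$

On the support of $P_X$,

$$U=2\epsilon\|v\|\sum_B\omega_B\chi_B .$$

The Hölder norms of $\mu_z-\phi_0$ and of the last expression are $O(\epsilon r^{-\beta})$ and $O(\epsilon h^{-\gamma})$. So every resulting law belongs to $\mathcal P(\beta,\gamma)$.

Let $\mathbb P_\omega$ be the mixture law of the sample. The covariates have the same law for every $\omega$, and given the covariates, different cells are independent. Each cell count is binomial, with $p$th factorial moment at most $(n/K)^p$. If $\omega$ and $\omega'$ differ in one bit, subadditivity of $H^2$ and (8) give

$$H^2(\mathbb P_\omega,\mathbb P_{\omega'})\le CKh^d\epsilon^4(n/K)^p\le Cn^p\epsilon^{4+d/\gamma+(p-1)d/\beta}.$$

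This is at most $1$ for $\epsilon=c\epsilon_p$ with $c$ small.

Given $\hat U$, estimate $\omega_B$ by choosing the nearer of the constants $0$ and $2\epsilon\|v\|$ in $L^2(P_X|_B)$. Each wrong bit contributes at least $h^d\epsilon^2\|v\|^2$ to $\psi(\hat U)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, when neighbouring hypotheses satisfy $H^2\le1$, every estimator gets an expected fraction of at least an absolute constant of the bits wrong under some $\omega$. There are $h^{-d}$ bits, so the worst-case risk is at least $c\epsilon_p^2$.

For $p=2$ the propensity score is identically $1/2$, so that bound applies to $\mathfrak R_n^e$. ∎

### B.9 Proof of Theorem 4.2

Use the construction of B.8 with $p=2$ and $\epsilon=n^{-\beta/(2\beta+d)}$, so that $n/K\asymp\epsilon^{-2}$. Write $\mathbb E_0$ and $\mathbb E_1$ for expectations under the mixtures $\omega\equiv0$ and $\omega\equiv1$. Their CoDiTEs are the constants $0$ and $2\epsilon\|v\|$, and their designs have the same law.

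Let $E$ be the event that every cell contains at most $2n/K$ units. By Chernoff's bound, $P(E)\to1$. For each $x$,

$$\mathbb E_0[\hat U(x)^2\mid\text{design}]=\|\phi_0\|^2\Big(\sum_is_i(x)\Big)^2+\|v\|^2\sum_is_i(x)^2=:V(x).$$

Under $\mathbb E_1$, given the design, the $W_i$ are centred. Two distinct signs have covariance $\pm\epsilon^2$ if their units share a cell, and covariance zero otherwise. On $E$, the Cauchy–Schwarz inequality within each cell gives

$$\mathbb E_1[\hat U(x)^2\mid\text{design}]\le(1+2\epsilon^2n/K)\,V(x)\le CV(x).$$

Integrate the inequality $U^2\le2(\hat U-U)^2+2\hat U^2$ over $x$, and take the expectation $\mathbb E_1$ on $E$. This yields

$$4\epsilon^2\|v\|^2P(E)\le2\,\mathbb E_1\psi(\hat U)+2C\,\mathbb E_0\psi(\hat U).$$

Both expectations on the right are at most the worst-case risk, which is therefore at least $c\epsilon^2$. ∎
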